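# Lumped-Disturbance Tube MPC: Sharp Limits on Going Beyond a Common Quadratically Stabilizing Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent adaptive tube framework for model predictive control (MPC) lumps polytopic parametric uncertainty into an additive disturbance. In place of a common quadratically stabilizing gain, it assumes a terminal set that is invariant under this disturbance. This paper determines how much more uncertainty such a set can accommodate. For a discrete-time linear plant with $n$ states and $p$ uncertain parameters, the terminal gain is shown to stabilize the whole uncertainty set. It does so quadratically once the set is shrunk about the estimate by $\sqrt{\min(n,p)}$, and this factor is optimal. If the terminal law may be nonlinear, a common quadratically stabilizing linear gain still exists after shrinking. The optimal factor is then exactly $p$ over all dimensions, and is asymptotic to $n/\sqrt{\pi\ln n}$ over all numbers of parameters and inputs. For interval matrices centered at the estimate, Grothendieck's constant suffices for linear laws, whereas the optimal factor for nonlinear laws has order $\sqrt{\ln p}$. A two-state example satisfies the terminal set assumption without having any common quadratically stabilizing gain.

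## 1 Introduction

Tube-based model predictive control (MPC) enforces hard constraints on an uncertain system by predicting sets of states, the last of which must lie in an invariant terminal set. When the system matrices belong to a polytope, the terminal ingredients are usually built from one linear gain and one quadratic Lyapunov function that work for the whole polytope [13]. An alternative is to absorb the model error into the additive disturbance [6, 12].

Dey and Bhasin [7] develop the second approach into an adaptive scheme, later extended to output feedback [8]. They assume that each point estimate has a terminal set that is invariant under the lumped disturbance, and present this as a relaxation of the common-gain assumption. This raises a quantitative question. By what factor can an uncertainty set with such a terminal set exceed its largest quadratically stabilizable scaled copy? We call this factor the *reach*. The example in [7] does not show that the reach can exceed one, since it has a common quadratically stabilizing gain (Section 5).

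The closest results concern the joint spectral radius. If $L$ matrices of order $n$ contract a common norm, they contract a common ellipsoidal norm after division by $\sqrt n$, which is optimal [1, 4], or by $\sqrt L$ [3]. These results scale the entire closed-loop matrices and therefore change the nominal plant. They do not bound the reach, where only the uncertain part is scaled, and they do not cover nonlinear feedback. Comparisons between $\ell_1$ and $\mu$ robustness tests [11] concern a fixed linear loop. Nonlinear feedback is known to outperform linear feedback on some uncertain linear systems [2, 15], but such examples give no upper bound on the advantage.

In this work, we compute the worst-case reach for the linear terminal laws of [7] and for arbitrary terminal laws. Each entry below is a supremum over all problem data subject only to the stated restriction.

| Restriction | Linear law | Arbitrary law |
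|---|---|---|
| At most $p$ parameters | $\sqrt p$ | $p$ |
| At most $n$ states | $\sqrt n$ | $(1+o(1))\,n/\sqrt{\pi\ln n}$ |
| Rank-one box with at most $p\ge2$ parameters | between $\sqrt2$ and $K_G<1.783$ | $\Theta(\sqrt{\ln p})$ |

Here $K_G$ is Grothendieck's constant. Rank-one boxes, defined in Section 2, include all interval matrices centered at the estimate.

The contributions are as follows. First, we show that the assumption of [7] goes beyond quadratic stabilizability, though never beyond a common stabilizing gain, and we determine by how much. The upper bound contains those of [1, 3, 4] as the case of a zero nominal closed loop. Second, we bound the reach of every controller that is robust to the lumped disturbance, and show that nonlinear terminal laws exactly square the worst-case factor in $p$. Several elementary tools from Banach space theory [16, 19] are used and are credited where they appear.

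*Notations:* The Minkowski sum is $\oplus$, the convex hull is $\mathbf{co}$, and $\mathbb A\mathbb B\triangleq\{ab\mid a\in\mathbb A,\ b\in\mathbb B\}$. The support function is $h_{\mathbb A}(f)\triangleq\sup_{a\in\mathbb A}f^\top a$. A set is symmetric if $\mathbb A=-\mathbb A$. For $\Lambda\succeq0$, we write $\|x\|_\Lambda^2\triangleq x^\top\Lambda x$. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, the coordinate vectors by $e_i$, and expectation by $\mathbb E$.

## 2 Problem Statement

As in [7], consider

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad x_t\in\mathbb X\subset\mathbb R^n,\quad u_t\in\mathbb U\subset\mathbb R^m,\quad d_t\in\mathbb D,$$

where $\mathbb X,\mathbb U,\mathbb D$ are compact convex polytopes with the origin in their interiors. The parameter $\psi=[A\ \ B]$ lies in $\Psi=\mathbf{co}\{\psi^{[1]},\dots,\psi^{[L]}\}$. The affine dimension $p\ge1$ of $\Psi$ is the number of uncertain parameters.

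Fix an estimate $\hat\psi=[\hat A\ \ \hat B]\in\Psi$, and put $\Phi\triangleq\Psi-\hat\psi$ and $\Delta_j\triangleq\psi^{[j]}-\hat\psi$. Let $\Phi_A$ and $\Phi_B$ be the sets of $A$-blocks and $B$-blocks of $\Phi$. The lumped model is

$$x_{t+1}=\hat Ax_t+\hat Bu_t+w_t,\qquad w_t\in\mathbb W\triangleq\Phi_A\mathbb X\oplus\Phi_B\mathbb U\oplus\mathbb D. \tag{1}$$

**Assumption 1** (linear law). *There exist a gain $K$ and a non-empty set $\mathbb X_{TS}\subseteq\mathbb X$ such that $K\mathbb X_{TS}\subseteq\mathbb U$ and $(\hat A+\hat BK)\mathbb X_{TS}\oplus\mathbb W\subseteq\mathbb X_{TS}$.*

**Assumption 2** (arbitrary law). *There exists a non-empty set $\mathbb X_{TS}\subseteq\mathbb X$ such that each $x\in\mathbb X_{TS}$ admits $u(x)\in\mathbb U$ with $(\hat Ax+\hat Bu(x))\oplus\mathbb W\subseteq\mathbb X_{TS}$.*

Assumption 1 is the part of [7, Assumption 1] that concerns the initial estimate, and it implies Assumption 2. The latter holds whenever some controller, with or without memory, keeps (1) within the constraints from some initial state for all times and all disturbances. Indeed, the states visited form a suitable set.

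We call $K$ a *common quadratic gain* for a set of plants if some $P\succ0$ satisfies $P-(A+BK)^\top P(A+BK)\succ0$ on the whole set. For a compact set, scaling $P$ gives the usual inequality with any weights $Q,R\succ0$. Define $\Psi(r)\triangleq\hat\psi+r\Phi$ and the *reach*

$$\varrho\triangleq\inf\{s>0\mid\Psi(1/s)\text{ has a common quadratic gain}\}.$$

The sets $\Psi(r)$ are nested. Hence $\varrho\ge1/r$ whenever $\Psi(r)$ has no common quadratic gain.

The *objective* is to find the largest possible $\varrho$ under each assumption. We also treat *rank-one boxes*,

$$\Phi=\Big\{\sum_{i=1}^p\theta_ib_ic_i^\top\ \Big|\ |\theta_i|\le1\Big\},\qquad b_i\in\mathbb R^n,\quad c_i\in\mathbb R^{n+m}. \tag{2}$$

Their vertices are written as $\Delta_j=\sum_i\theta_{ji}b_ic_i^\top$ with $\theta_{ji}=\pm1$.

## 3 Components of the analysis

### 3.1 Symmetrization of the terminal set

**Lemma 3.** *Suppose Assumption 2 holds. Then there exist $\lambda\in(0,1)$ and symmetric compact convex sets $\mathbb G\subset\mathbb R^{n+m}$ and $\mathbb S,\mathbb V\subset\mathbb R^n$ with the following properties. The set $\mathbb S$ is the state projection of $\mathbb G$, the functions $h_{\mathbb S}$ and $h_{\mathbb V}$ are norms, and for all $f\in\mathbb R^n$ and $\Delta\in\Phi$,*

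$$h_{\mathbb G}(\hat\psi^\top f)+h_{\mathbb V}(f)\le h_{\mathbb S}(f), \tag{3a}$$

$$h_{\mathbb G}(\Delta^\top f)\le\lambda h_{\mathbb V}(f). \tag{3b}$$

*Under Assumption 1, one can take $\mathbb G=\{(x,Kx)\mid x\in\mathbb S\}$.*

*Proof:* For a bounded set $\mathbb A$, let $\mathbb A^s$ be the closed convex hull of $\mathbb A\oplus(-\mathbb A)$, so that $h_{\mathbb A^s}(f)=h_{\mathbb A}(f)+h_{\mathbb A}(-f)$. Let $\mathbb G_0$ be the graph of the terminal law over $\mathbb X_{TS}$. Set $\mathbb G=\mathbb G_0^s$, $\mathbb S=\mathbb X_{TS}^s$ and $\mathbb V=\mathbb W^s$.

The inclusion $\hat\psi\mathbb G_0\oplus\mathbb W\subseteq\mathbb X_{TS}$ gives (3a). The inclusion $\Delta\mathbb G_0\oplus\mathbb D\subseteq\mathbb W$ gives $h_{\mathbb G}(\Delta^\top f)+h_{\mathbb D^s}(f)\le h_{\mathbb V}(f)$. Thus $h_{\mathbb S}\ge h_{\mathbb V}\ge h_{\mathbb D^s}$ are all norms. Choosing $\lambda$ with $h_{\mathbb D^s}\ge(1-\lambda)h_{\mathbb V}$ proves (3b). ∎

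**Remark 4.** By (3), $h_{\mathbb G}(\psi^\top f)\le h_{\mathbb S}(f)-(1-\lambda)h_{\mathbb V}(f)$ for every $\psi\in\Psi$. Hence $\Psi\mathbb G\subseteq\lambda'\mathbb S$ for some $\lambda'<1$, and every plant in $\Psi$ is stabilizable. Under Assumption 1, the single gain $K$ stabilizes all of $\Psi$, even under arbitrary parameter variation. Moreover, $(A+BK)\mathbb X_{TS}\oplus\mathbb D\subseteq\mathbb X_{TS}$ on $\Psi$. The framework of [7] therefore always has a common gain and a common terminal set. Only the common *quadratic* Lyapunov function can be missing.

### 3.2 Certificate for the absence of a common quadratic gain

The following is an instance of semidefinite duality.

**Lemma 5.** *The convex hull of finitely many plants $[A_j\ \ B_j]$ has no common quadratic gain if and only if there exist $\Lambda_j\succeq0$, with $\Lambda\triangleq\sum_j\Lambda_j\ne0$, such that*

$$\sum_j\|A_jx+B_ju\|_{\Lambda_j}^2\ge\|x\|_\Lambda^2\qquad\forall x,u. \tag{4}$$

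*Proof:* With $Y=P^{-1}$, both $P\succ M^\top PM$ and $Y\succ MYM^\top$ mean $\|P^{1/2}MP^{-1/2}\|_2<1$. This condition is convex in $M$.

Put $M_j=A_j+B_jK$. Let $\mathcal C$ be the set of tuples $(N_j)$ of symmetric matrices such that, for some $Y\succ0$ and $K$, $N_j\succ M_jYM_j^\top-Y$ for all $j$. By a Schur complement, these are linear matrix inequalities in $(N_j,Y,KY)$. So $\mathcal C$ is an open convex cone, and no common quadratic gain exists exactly when $0\notin\mathcal C$.

By separation, this holds exactly when some non-zero tuple $(\Lambda_j)$ satisfies $\sum_j\operatorname{tr}(\Lambda_jN_j)>0$ on $\mathcal C$. Equivalently, $\Lambda_j\succeq0$ and $\operatorname{tr}\big[Y\big(\sum_jM_j^\top\Lambda_jM_j-\Lambda\big)\big]\ge0$ for all $Y\succ0$ and $K$. This is (4), because $Kx$ is arbitrary when $x\ne0$. ∎

### 3.3 Known inequalities

We use the following published facts.

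* **(F1)** [9] If $XX^\top\preceq YY^\top$, then $X=Y\Gamma$ for some $\Gamma$ with $\|\Gamma\|_2\le1$.
* **(F2)** [5] If $\mathbb Ee^{s\xi_i}\le e^{s^2\sigma^2/2}$ for all real $s$ and $i\le k$, then $\mathbb E\max_{i\le k}|\xi_i|\le\sigma\sqrt{2\ln(2k)}$. For independent standard Gaussians, denote this expectation by $\mu_k$. Then $\mu_1=\sqrt{2/\pi}$ and $\mu_k/\sqrt{2\ln k}\to1$.
* **(F3)** (Grothendieck; see [16]) If a real matrix satisfies $\sum a_{il}s_it_l\le1$ for all signs $s_i,t_l$, then $\sum a_{il}v_i^\top w_l\le K_G<1.783$ for all vectors $v_i,w_l$ in a Euclidean unit ball.
* **(F4)** (Sawa [17]) For independent uniform phases $\phi_k$, $\mathbb E\big|\sum_kc_ke^{\mathrm i\phi_k}\big|\ge\frac{\sqrt\pi}2\|c\|_2$.

## 4 Reach of lumped terminal sets

### 4.1 Linear terminal laws

**Theorem 6.** *Suppose Assumption 1 holds, and let $\nu=\min(n,p)$. Then $K$ is a common quadratic gain for $\Psi(1/\sqrt\nu)$. If $\Phi$ is a rank-one box, $K$ is also a common quadratic gain for $\Psi(1/K_G)$.*

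*Proof:* Let $M=\hat A+\hat BK$ and $D_j=\Delta_j[I\ \ K^\top]^\top$. Suppose the matrices $M+rD_j$ have no common quadratic Lyapunov function. Then neither do their transposes. Lemma 5 with zero input matrices gives

$$\sum_j\|(M+rD_j)^\top f\|_{\Lambda_j}^2\ge\|f\|_\Lambda^2\qquad\forall f. \tag{5}$$

We show that $r>1/\sqrt\nu$, and that $r>1/K_G$ for a rank-one box.

(i) *General polytopes.* Scale the $\Lambda_j$ so that $\|\cdot\|_\Lambda\le h_{\mathbb S}$, with equality at some $f\ne0$. Fix this $f$ and put $g_j=D_j^\top f$. By (5), the triangle inequality and (3a),

$$h_{\mathbb S}(f)\le\|M^\top f\|_\Lambda+r\Big(\sum_j\|g_j\|_{\Lambda_j}^2\Big)^{1/2}\le h_{\mathbb S}(f)-h_{\mathbb V}(f)+r\Big(\sum_j\|g_j\|_{\Lambda_j}^2\Big)^{1/2}. \tag{6}$$

By (3b), $\|g_j\|_\Lambda\le h_{\mathbb S}(g_j)\le\lambda h_{\mathbb V}(f)$.

The span of the $g_j$ is a linear image of the span of $\Phi$ inside $\mathbb R^n$, so its dimension is at most $\nu$. Choose a $\Lambda$-orthogonal basis of it. Let $o_1,\dots,o_k$ be the members of non-zero $\Lambda$-seminorm, normalized to one. The other members are annihilated by every $\Lambda_j$, since $0\preceq\Lambda_j\preceq\Lambda$. The Cauchy–Schwarz inequality gives

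$$\sum_j\|g_j\|_{\Lambda_j}^2\le\sum_j\|g_j\|_\Lambda^2\sum_{i=1}^k\|o_i\|_{\Lambda_j}^2\le\nu\lambda^2h_{\mathbb V}(f)^2.$$

Substituting in (6) yields $r\lambda\sqrt\nu\ge1$.

(ii) *Rank-one boxes.* We apply Krivine's lattice form of Grothendieck's inequality [16] to the impulse response, deriving what is needed from (F3).

Write $D_j=E\operatorname{diag}(\theta_j)C$, where $E$ has columns $b_i$ and $C$ has rows $c_i^\top[I\ \ K^\top]^\top$. By (3a), $M$ is Schur stable, so $C\ne0$. Discard the indices of any zero rows of $C$, and define

$$\Omega\triangleq\mathbf{co}\{\operatorname{diag}(\theta)Cx\mid x\in\mathbb S,\ \|\theta\|_\infty\le1\}.$$

This set is compact, has the origin in its interior, and is invariant under sign changes of coordinates. By (3b), $E\Omega\subseteq\lambda\mathbb V$. Iterating (3a) gives $\bigoplus_{k=0}^NM^k\mathbb V\subseteq\mathbb S$. Hence, with $G_k=CM^kE$,

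$$\bigoplus_{k=0}^NG_k\Omega\subseteq\lambda\Omega\qquad\forall N. \tag{7}$$

Let $X$ and $Y$ be the block rows with blocks $\Lambda_j^{1/2}$ and $\operatorname{diag}(\theta_j)C\Lambda_j^{1/2}$, respectively. The $i$th rows of $CX$ and $Y$ have the same length, denoted $\sigma_i$. By (5) and (F1), $X=(MX+rEY)\Gamma$ with $\|\Gamma\|_2\le1$. Since $M$ is Schur stable,

$$X=r\sum_{k\ge0}M^kEY\Gamma^{k+1}.$$

As $X\ne0$, we have $\sigma\ne0$. Scale the $\Lambda_j$ so that $\sigma$ lies on the boundary of $\Omega$, and choose $a$ with $a^\top\sigma=h_\Omega(a)=1$.

Write row $i$ of $CX$ as $\sigma_iv_i^\top$ with $\|v_i\|_2=1$. Write row $l$ of $Y\Gamma^{k+1}$ as $\sigma_lw_{kl}^\top$ with $\|w_{kl}\|_2\le1$. Then

$$1=\sum_ia_i\sigma_i=r\sum_{k\ge0}\sum_{i,l}a_i(G_k)_{il}\,\sigma_l\,v_i^\top w_{kl}.$$

If the vectors $v_i,w_{kl}$ are replaced by signs, every partial sum over $k$ is at most $\lambda$, by (7) and the sign invariance of $\Omega$. Thus (F3) gives $r\lambda K_G\ge1$. ∎

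The factor $\sqrt\nu$ is approached by a single-input delay line, which satisfies the assumption of [7] for every estimate. Let $J$ be the shift $Jx=(0,x_1,\dots,x_{n-1})$.

**Theorem 7.** *For $n\ge1$ and $\rho\in(0,1)$, let*

$$\Psi=\{[J+e_1a^\top\ \ \ e_1]\mid\|a\|_1\le\rho\},\qquad\hat\psi=[J\ \ e_1],$$

*with $\mathbb X=[-1,1]^n$, $\mathbb U=[-1,1]$, $\mathbb D=[-\delta,\delta]^n$ and $\delta=(1-\rho)/n$. Then $p=n$, every element of $\Psi$ has a linear terminal law and a terminal set for the disturbance set $\mathbb W$, and $\varrho\ge\rho\sqrt n$.*

*Proof:* Here $\mathbb W=[-\rho,\rho]e_1\oplus\mathbb D$. For the element with parameter $a$, the gain $K=-a^\top$ gives the closed loop $J$. The box

$$\mathbb X_{TS}=\{x\mid|x_i|\le\rho+i\delta\ \ \forall i\}$$

lies in $\mathbb X$ and satisfies $K\mathbb X_{TS}\subseteq\mathbb U$ and $J\mathbb X_{TS}\oplus\mathbb W=\mathbb X_{TS}$.

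The vertices of $\Psi(1/(\rho\sqrt n))$ correspond to $a=\pm e_i/\sqrt n$. Assign to them

$$\Lambda_{i,\pm}=\tfrac12f_{i,\pm}f_{i,\pm}^\top,\qquad f_{i,\pm}=(n-i)e_{i+1}\pm\sqrt n\,e_1,$$

where $e_{n+1}=0$. Then $\Lambda=\operatorname{diag}(n^2,(n-1)^2,\dots,1)$. The inner product of $f_{i,\pm}$ with the corresponding successor state is $(n-i+1)x_i\pm\sqrt n\,u$. The left side of (4) therefore equals $\|x\|_\Lambda^2+n^2u^2$, and Lemma 5 applies. ∎

**Remark 8.** The update criterion of [7] is no obstacle in this example. With $P=(\|Q\|_2+R)\operatorname{diag}(n,\dots,1)$, we have $P-J^\top PJ\succeq Q+K^\top RK$ for all the gains above. Hence conditions (a) and (b) of [7, Criterion 4] hold for every update. If $\rho<1/2$ and $\delta=(1-2\rho)/n$, condition (c) also holds for every update, using the box with $2\rho$ in place of $\rho$.

### 4.2 Arbitrary terminal laws

The proof of Theorem 6 relies on a linear closed loop. For arbitrary laws, we instead average the support functions in (3) over a Gaussian vector built from the certificate. Define

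$$\kappa_n\triangleq\min_{1\le k\le n}\Big(\sqrt{n(k-1)}+\frac{n\mu_1}{\mu_k}\Big).$$

Taking $k=1$ gives $\kappa_n\le n$. Taking $k=\lceil n/\ln^2n\rceil$ for large $n$ gives $\kappa_n\le(1+o(1))\,n/\sqrt{\pi\ln n}$.

**Theorem 9.** *Suppose Assumption 2 holds. Then $\Psi(1/p)$ and $\Psi(1/\kappa_n)$ have common quadratic gains. If $\Phi$ is a rank-one box, so does $\Psi\big(1/\sqrt{\pi\ln(2p)}\big)$.*

*Proof:* Suppose $\Psi(r)$ has no common quadratic gain, and put $\psi_j=\hat\psi+r\Delta_j$. Lemma 5 gives $\sum_j\psi_j^\top\Lambda_j\psi_j\succeq\operatorname{diag}(\Lambda,0)$. By (F1), there is a block column $\Gamma$, with $n\times n$ blocks $\Gamma_j$ and $\|\Gamma\|_2\le1$, such that

$$\sum_j\psi_j^\top\Lambda_j^{1/2}\Gamma_j=\begin{bmatrix}\Lambda^{1/2}\\0\end{bmatrix}.$$

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$, and define

$$f=\Lambda^{1/2}\zeta,\qquad f_j=\Lambda_j^{1/2}\Gamma_j\zeta,\qquad g=\sum_j\Delta_j^\top f_j.$$

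For numbers $|t_j|\le1$, the block column with blocks $t_j\Gamma_j$ is a contraction. So $\sum_jt_jf_j$ is a centered Gaussian vector with covariance at most $\Lambda$. Adding an independent Gaussian vector to complete the covariance, and applying Jensen's inequality, gives

$$\mathbb E\,h\Big(\sum_jt_jf_j\Big)\le\mathbb E\,h(f)\quad\text{for every seminorm }h. \tag{8}$$

We have $(f,0)=\hat\psi^\top\sum_jf_j+rg$ and $h_{\mathbb G}(f,0)=h_{\mathbb S}(f)$. By (8) and (3a),

$$\mathbb Eh_{\mathbb S}(f)\le\mathbb Eh_{\mathbb G}(\hat\psi^\top f)+r\,\mathbb Eh_{\mathbb G}(g)\le\mathbb Eh_{\mathbb S}(f)-\mathbb Eh_{\mathbb V}(f)+r\,\mathbb Eh_{\mathbb G}(g).$$

Consequently,

$$0<\ell\triangleq\mathbb Eh_{\mathbb V}(f)\le r\,\mathbb Eh_{\mathbb G}(g). \tag{9}$$

It remains to prove $\mathbb Eh_{\mathbb G}(g)\le\lambda c\,\ell$ for each of the three claimed factors $c$, since (9) then forces $r>1/c$.

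(i) *The factor $p$.* Following Auerbach's argument [19], choose $p$ of the $\Delta_j$ that span a parallelepiped of maximal volume, and label them $\Delta_1,\dots,\Delta_p$. By Cramer's rule, $\Delta_j=\sum_{i\le p}t_{ji}\Delta_i$ with $|t_{ji}|\le1$. Hence $g=\sum_{i\le p}\Delta_i^\top\sum_jt_{ji}f_j$. Applying (3b) and (8) to each of the $p$ terms gives $\mathbb Eh_{\mathbb G}(g)\le\lambda p\,\ell$.

(ii) *The factor $\kappa_n$.* By (F1), $[\Lambda_1^{1/2}\ \cdots\ \Lambda_L^{1/2}]=\Lambda^{1/2}H$ with $\|H\|_2\le1$. Let $a_s$ be the columns of $H$, let $\gamma_s^\top$ be the rows of $\Gamma$, and let $j(s)$ be the block containing the index $s$. Then

$$g=\sum_s(\gamma_s^\top\zeta)\,\Delta_{j(s)}^\top\Lambda^{1/2}a_s,\qquad\sum_sa_sa_s^\top\preceq I,\qquad\sum_s\|\gamma_s\|_2^2\le n.$$

With the seminorm $q(a)\triangleq h_{\mathbb V}(\Lambda^{1/2}a)$, (3b) and the Cauchy–Schwarz inequality give

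$$\mathbb Eh_{\mathbb G}(g)\le\lambda\mu_1\sum_s\|\gamma_s\|_2\,q(a_s)\le\lambda\mu_1\sqrt n\Big(\sum_sq(a_s)^2\Big)^{1/2}. \tag{10}$$

As in the Dvoretzky–Rogers selection [19], choose an orthonormal basis in which $o_k$ maximizes $q$ among the unit vectors orthogonal to $o_1,\dots,o_{k-1}$. The numbers $\alpha_k=q(o_k)$ are non-increasing. Conditioning on the $|\zeta_i|$ and applying Jensen's inequality to their signs gives

$$\ell=\mathbb E\,q\Big(\sum_i\zeta_io_i\Big)\ge\mathbb E\max_i\alpha_i|\zeta_i|\ge\alpha_k\mu_k\qquad\forall k.$$

Split each $a_s$ into its component in the span of $o_1,\dots,o_{k-1}$ and the orthogonal remainder. The squared lengths of these components sum to at most $k-1$ and $n$, respectively. Therefore

$$\Big(\sum_sq(a_s)^2\Big)^{1/2}\le\alpha_1\sqrt{k-1}+\alpha_k\sqrt n\le\ell\Big(\frac{\sqrt{k-1}}{\mu_1}+\frac{\sqrt n}{\mu_k}\Big).$$

Together with (10), this yields $\mathbb Eh_{\mathbb G}(g)\le\lambda\kappa_n\ell$.

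(iii) *Rank-one boxes.* Put $\sigma_i=\|b_i\|_\Lambda$ and $\beta=\max_{z\in\mathbb G}\sum_i\sigma_i|c_i^\top z|$. The variable $b_i^\top\sum_j\theta_{ji}f_j$ has variance at most $\sigma_i^2$. Hence $g=\sum_i\sigma_i\xi_ic_i$ with centered Gaussians $\xi_i$ of variance at most one. By (F2),

$$\mathbb Eh_{\mathbb G}(g)\le\beta\sqrt{2\ln(2p)}.$$

By (2) and (3b), $\sum_i|b_i^\top f|\,|c_i^\top z|\le\lambda h_{\mathbb V}(f)$ for every $z\in\mathbb G$. Taking expectations gives $\mu_1\beta\le\lambda\ell$. Thus $\mathbb Eh_{\mathbb G}(g)\le\lambda\sqrt{\pi\ln(2p)}\,\ell$. ∎

### 4.3 Sharpness for arbitrary terminal laws

The examples below have uncertain actuators and periodic nominal dynamics. As in Kashin representations [14], a nonlinear choice of inputs spreads the control effort so as to use the constraint set efficiently.

**Lemma 10.** *Let $\hat A$ be orthogonal with $\hat A^N=I$, let $\Phi_A=\{0\}$, and let $\mathbb U$ be symmetric. Suppose*

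$$\sum_{t=0}^{N-1}h_{\Phi_B\mathbb U}(\hat A^tf)<\sum_{t=0}^{N-1}h_{\hat B\mathbb U}(\hat A^tf)\qquad\forall f\ne0. \tag{11}$$

*Then Assumption 2 holds for sufficiently small $\mathbb D$ and sufficiently large $\mathbb X$.*

*Proof:* The set $\mathbb W=\Phi_B\mathbb U\oplus\mathbb D$ does not depend on $\mathbb X$. For small $\mathbb D$, (11) remains true with $\mathbb W$ in place of $\Phi_B\mathbb U$. The powers of $\hat A$ are closed under transposition, so

$$\Sigma\triangleq\bigoplus_{t=0}^{N-1}\hat A^t\mathbb W\subseteq\bigoplus_{t=0}^{N-1}\hat A^t\hat B\mathbb U.$$

For each $x_0\in\Sigma$, choose $u_0,\dots,u_{N-1}\in\mathbb U$ with $\sum_t\hat A^{N-1-t}\hat Bu_t=-x_0$. Then (1) gives $x_N=\sum_t\hat A^{N-1-t}w_t\in\Sigma$.

Let $\mathbb X_{TS}$ consist of all states $x_0,\dots,x_{N-1}$ obtained in this way, over all $x_0\in\Sigma$ and all disturbances. This set is bounded and has the required invariance. Any $\mathbb X$ containing it will do. ∎

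**Theorem 11.** *There exist problem data satisfying Assumption 2 with each of the following properties.*

*(a) For any even $n$ and any $0<\gamma<n/\sqrt{\pi\ln(2n)}$: there are $n$ states, and $\varrho\ge\gamma$.*

*(b) For any $p\ge1$ and any $0<\gamma<p$: there are $p$ parameters, and $\varrho\ge\gamma$.*

*(c) For any $n\ge1$ and any $0<c<\sqrt{n/3}$: $\Psi$ is an interval matrix centered at $\hat\psi$ with $p=2^n$ uncertain entries, and $\varrho\ge c$.*

*Proof:* For (a) and (b), let $n=m$ be even. Partition the coordinates into non-empty groups, with coordinate projections $\Pi_j$. For an orthogonal $\hat A$ chosen below, take

$$\Psi=\mathbf{co}\{[\hat A\ \ \ I\pm\gamma\Pi_j]\},\qquad\hat\psi=[\hat A\ \ I].$$

The number of parameters is the number of groups. The set $\Psi(1/\gamma)$ contains the plants $[\hat A\ \ \ I-\Pi_j]$. For these, (4) holds with equality for $\Lambda_j=\Pi_j$. Thus $\varrho\ge\gamma$, and it remains to arrange (11).

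For $1\le k\le n/2$, define

$$v_k(\phi)=\sqrt{2/n}\,\Big(\cos\big((2k-1)\pi l/n+\phi\big)\Big)_{l=1}^n.$$

These vectors satisfy $v_k(\phi)^\top v_{k'}(\phi')=\delta_{kk'}\cos(\phi-\phi')$. They are therefore the unit circles of $n/2$ orthogonal planes, and every unit vector has the form

$$y=\sum_kc_kv_k(\phi_k),\qquad\sum_kc_k^2=1.$$

Let $\hat A$ advance $\phi_k$ by $2\pi/q_k$, where the $q_k$ are distinct primes, and let $N=\prod_kq_k$. By the Chinese remainder theorem, orbit averages are Riemann sums over the phases. They converge uniformly on the unit sphere as $\min_kq_k\to\infty$. By compactness, (11) holds for large primes provided that

$$\mathbb Eh_{\Phi_B\mathbb U}(y)<\mathbb Eh_{\mathbb U}(y)\qquad\text{whenever }\sum_kc_k^2=1, \tag{12}$$

where the phases are now independent and uniform.

(a) Use singleton groups and $\mathbb U=[-1,1]^n$. Then (12) reads $\gamma\,\mathbb E\|y\|_\infty<\mathbb E\|y\|_1$. Each coordinate $y_l$ is distributed as $\sqrt{2/n}\,\operatorname{Re}\sum_kc_ke^{\mathrm i\phi_k}$. By rotation invariance and (F4),

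$$\mathbb E\|y\|_1\ge n\sqrt{\frac2n}\cdot\frac2\pi\cdot\frac{\sqrt\pi}2=\sqrt{\frac{2n}\pi}.$$

Since $\mathbb Ee^{s\cos\phi}=\sum_{i\ge0}(s^2/4)^i/(i!)^2\le e^{s^2/4}$, we have $\mathbb Ee^{sy_l}\le e^{s^2/(2n)}$. By (F2), $\mathbb E\|y\|_\infty\le\sqrt{2\ln(2n)/n}$. This proves (12) for the stated $\gamma$.

(b) Fix $0<\eta<1/p$. Assign the coordinates independently and uniformly to $p$ groups, and put $E_j=\Pi_j-I/p$.

In the orthonormal basis $\{v_k(0),v_k(\pi/2)\}$, each entry of $E_j$ is a sum of $n$ independent centered terms, each ranging in an interval of length at most $2/n$. By Hoeffding's inequality [5], the entry exceeds $\eta/2$ in modulus with probability at most $2e^{-n\eta^2/8}$. There are $pn^2$ entries. For large $n$, some partition therefore satisfies

$$|v_k(\phi)^\top E_jv_{k'}(\phi')|\le\eta\qquad\forall j,k,k',\phi,\phi'.$$

Fix such a partition. Its groups are non-empty because $\eta<1/p$.

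Multiplying the terms of $y$ by independent random signs does not change its distribution. Averaging over these signs first gives

$$\mathbb E(y^\top E_jy)^2\le\eta^2+2\eta^2\sum_{k\ne k'}c_k^2c_{k'}^2\le3\eta^2.$$

Since $\|y\|_2=1$, it follows that

$$\mathbb E\big|\|\Pi_jy\|_2-p^{-1/2}\big|\le\sqrt p\;\mathbb E|y^\top E_jy|\le\sqrt{3p}\,\eta.$$

For $\mathbb U=\{u\mid\|\Pi_ju\|_2\le1\ \forall j\}$, condition (12) reads

$$\gamma\,\mathbb E\max_j\|\Pi_jy\|_2<\mathbb E\sum_j\|\Pi_jy\|_2.$$

As $\eta\to0$, the two sides tend to $\gamma/\sqrt p$ and $\sqrt p$, uniformly in the coefficients. Since $\gamma<p$, (12) holds for small $\eta$. It persists when $\mathbb U$ is replaced by a sufficiently close symmetric polytope.

(c) Let $\hat A$ be the cyclic shift on $\mathbb R^n$. Let the columns of $\hat B$ be all $2^n$ sign vectors $\sigma$, and let $\mathbb U$ be the $\ell_1$ unit ball. The uncertain input matrix is $B=\hat B+e_1\theta^\top$ with $\|\theta\|_\infty\le\gamma$. With $N=n$, the two sides of (11) are $\gamma\|f\|_1$ and $n\|f\|_1$. So Lemma 10 applies for every $\gamma<n$.

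Let $\xi$ be uniform on $\{\pm1\}^n$ and put $\tau=\mathbb E|\sum_i\xi_i|$. The sum has second moment $n$ and fourth moment at most $3n^2$, so Hölder's inequality gives $\tau\ge\sqrt{n/3}$.

To each value of $\xi$, assign $\Lambda_\xi=2^{-n}\xi\xi^\top$ and the plant with

$$\theta_\sigma=-\frac n\tau\,\xi_1\operatorname{sgn}(\xi^\top\sigma),\qquad\operatorname{sgn}(0)=0.$$

These plants lie in $\Psi(n/(\tau\gamma))$, and $\Lambda=I$. Moreover,

$$\xi^\top(\hat Ax+Bu)=\xi^\top\hat Ax+\sum_\sigma u_\sigma\Big(\xi^\top\sigma-\frac n\tau\operatorname{sgn}(\xi^\top\sigma)\Big).$$

By symmetry, $\mathbb E[\xi\operatorname{sgn}(\xi^\top\sigma)]=(\tau/n)\sigma$. The last sum is therefore uncorrelated with $\xi$, and the mean square of the whole expression is at least $\|x\|_2^2$. This is (4). Hence $\varrho\ge\tau\gamma/n$, which exceeds $c$ for $\gamma$ close to $n$. ∎

Theorems 6, 7, 9 and 11 establish the table in Section 1. The entry $\sqrt2$ comes from Theorem 7 with $n=2$, where $\Phi$ is the rank-one box with $b_1=b_2=e_1$ and $c_{1,2}=\frac\rho2(1,\pm1,0)$.

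**Remark 12.** There is no bound in the opposite direction, even for $n=2$ and $p=1$. Let $O$ be the quarter turn, $B=0$, and $A=(1-\varepsilon)I+\theta\sqrt\varepsilon\,O$, where $|\theta|\le1$ and $0<\varepsilon<1$. This family is quadratically stable, since $A^\top A\preceq(1-\varepsilon+\varepsilon^2)I$. If $\Psi(r)$ satisfies Assumption 2 at the estimate $\theta=0$, then (3) gives $r\sqrt\varepsilon\,h_{\mathbb S}(O^\top f)\le\lambda\varepsilon\,h_{\mathbb S}(f)$. Maximizing over unit vectors $f$ yields $r<\sqrt\varepsilon$. The lumped assumption and quadratic stabilizability are thus incomparable.

## 5 Numerical Example

The uncertainty set simulated in [7] has vertices

$$\begin{bmatrix}0.2&1.3&0.7\\-1&1&3\end{bmatrix},\quad\begin{bmatrix}0.2&1.2&0.9\\-0.25&1&3\end{bmatrix},\quad\begin{bmatrix}0.2&1&1.1\\0.35&1&3\end{bmatrix}.$$

For $K=[0.1\ \ {-0.3}]$ and $P=\operatorname{diag}(16,25)$, the matrices $P-(A+BK)^\top P(A+BK)$ are exactly

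$$\begin{bmatrix}2.5836&-2.9588\\-2.9588&5.7404\end{bmatrix},\quad\begin{bmatrix}14.5919&-4.4402\\-4.4402&10.9116\end{bmatrix},\quad\begin{bmatrix}3.8999&-4.9482\\-4.9482&17.5676\end{bmatrix}.$$

All three are positive definite, so this set has a common quadratic gain.

A set without one is given by Theorem 7 with $n=2$ and $\rho=3/4$:

$$x_{t+1}=\begin{bmatrix}a_1&a_2\\1&0\end{bmatrix}x_t+\begin{bmatrix}1\\0\end{bmatrix}u_t+d_t,\qquad|a_1|+|a_2|\le\tfrac34,$$

with $\|x_t\|_\infty\le1$, $|u_t|\le1$ and $\|d_t\|_\infty\le1/8$. With $\mathbb W$ formed at the initial estimate $a=0$, the box $[-7/8,7/8]\times[-1,1]$ is a terminal set for every element of $\Psi$. Yet $\varrho\ge3\sqrt2/4>1$. By Theorem 9, no such example exists with one state or one parameter, even with a nonlinear terminal law.

Finally, take the construction in Theorem 11(c) with $n=5$ and $\gamma=4.9$. Here $\tau=15/8$, so $\varrho\ge1.8375>K_G$. This interval system has a nonlinear terminal law for suitable $\mathbb X$ and $\mathbb D$. By Theorem 6, it has no linear one at the central estimate for any choice of $\mathbb X$, $\mathbb U$ and $\mathbb D$.

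## 6 Conclusion

This paper quantifies what a lumped-disturbance terminal set can gain over a common quadratically stabilizing gain. With a linear terminal law, the worst-case factor is $\sqrt{\min(n,p)}$, and it is at most Grothendieck's constant for interval matrices centered at the estimate. With an arbitrary law, the factor is exactly $p$ in terms of the number of parameters, asymptotic to $n/\sqrt{\pi\ln n}$ in terms of the number of states, and of order $\sqrt{\ln p}$ for centered interval matrices.

These limits come from lumping: in the absence of constraints and disturbances, nonlinear dynamic feedback can stabilize any compact set of stabilizable plants [18]. The results concern the existence of terminal sets, and no complete adaptive MPC scheme under Assumption 2 is given here. Such a scheme would need a suitable terminal cost, perhaps along the lines of [10]. The exact constant for rank-one boxes under linear laws also remains open.

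## References

[1] T. Ando and M.-H. Shih. Simultaneous contractibility. *SIAM J. Matrix Anal. Appl.*, 19(2):487–498, 1998.

[2] F. Blanchini and A. Megretski. Robust state feedback control of LTV systems: nonlinear is better than linear. *IEEE Trans. Automat. Control*, 44(4):802–807, 1999.

[3] V. D. Blondel and Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.*, 27(1):256–272, 2005.

[4] V. D. Blondel, Yu. Nesterov, and J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.*, 394:91–107, 2005.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] M. Bujarbaruah, U. Rosolia, Y. R. Stürz, and F. Borrelli. A simple robust MPC for linear systems with parametric and additive uncertainty. arXiv:2103.12351, 2021.

[7] A. Dey and S. Bhasin. Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain. arXiv:2603.15912, 2026.

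[8] A. Dey and S. Bhasin. Output feedback MPC with adaptive tubes. arXiv:2605.23661, 2026.

[9] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.

[10] J. Hanema, M. Lazar, and R. Tóth. Stabilizing tube-based model predictive control: Terminal set and cost construction for LPV systems. arXiv:1702.05393, 2017.

[11] G. Z. Kovács and K. M. Hangos. Notes on $\mu$ and $\ell_1$ robustness tests. *Kybernetika*, 34(5):565–578, 1998.

[12] W. Langson, I. Chryssochoos, S. V. Raković, and D. Q. Mayne. Robust model predictive control using tubes. *Automatica*, 40(1):125–133, 2004.

[13] M. Lorenzen, M. Cannon, and F. Allgöwer. Robust MPC with recursive model update. *Automatica*, 103:461–471, 2019.

[14] Yu. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 56(7):3491–3501, 2010.

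[15] I. R. Petersen. Quadratic stabilizability of uncertain linear systems: Existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control. *IEEE Trans. Automat. Control*, 30(3):291–293, 1985.

[16] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49(2):237–323, 2012.

[17] J. Sawa. The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p=1$. *Studia Math.*, 81:107–126, 1985.

[18] A. Shakouri, M. Heidema, and H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[19] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.
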